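# Eight sinc rules suffice for hierarchical Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that eight distinct fuzzy rules suffice for hierarchical Bayesian inference at every accuracy and every depth. One three-rule system serves as the likelihood and as each conditional prior. One five-rule system serves as the hyperprior. Their normalized product approximates the posterior probability of every box, uniformly in a scalar datum, for any continuous model on a compact box. All if-part sets are ordinary sinc sets. The five-rule system approximates distribution functions with a nearly optimal number of bits. We also prove that a six-rule joint prior uniformly approximates any continuous marginal prior. Two likelihood rules never suffice. Nor does any fixed number of Gaussian, beta, gamma, or Laplace rules with nonnegative centroids.

**Keywords** Additive fuzzy system · Bayesian inference · Hyperprior · Sinc set function · Universal formula

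## 1 Fixed-size fuzzy approximation of Bayesian posteriors

We show that the number of fuzzy rules in hierarchical Bayesian inference need not grow with the accuracy. A likelihood $g(x|\theta)$, a conditional prior $h(\theta|\tau)$, and a hyperprior $\pi_0(\tau)$ give the posterior probability density function (pdf)

$$f(\theta,\tau|x)=\frac{g(x|\theta)\,p(\theta,\tau)}{q(x)},\qquad p=h\pi_0,\qquad q(x)=\iint gp\,d\tau\,d\theta. \tag{1}$$

Osoba et al. (2012) replaced the three factors with standard additive model (SAM) fuzzy systems $G$, $H$, and $\Pi$. They also allowed a single SAM $P$ in place of $H\Pi$. The fuzzy posterior is $F=PG/Q$ with $Q(x)=\iint PG\,d\tau\,d\theta$. We recall their result so that the reader can compare it with Theorem 4.

**Theorem 1** *Extended Bayesian Approximation Theorem (Osoba et al. 2012). Let $g$ and $p$ be continuous on compact domains and let $q>0$. Then $F\to f$ uniformly as $G\to g$ and $P\to p$ uniformly.*

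The approximators in Theorem 1 gain accuracy by adding rules (Kosko 1994). That seems unavoidable. Sugeno controllers with boundedly many rules are nowhere dense (Moser 1999). Recent rule architectures reduce the dependence on dimension but still add rules to gain resolution (Shiraishi et al. 2026). The two-rule representation of Watkins (1995) escapes this growth only because it writes the target function into the if-part sets.

But a user seldom reports the joint pdf (1). The user reports the marginal $f(\theta|x)$ or the probability of a region. Both are integrals. So we ask: *Must the number of rules still grow once we integrate?*

The answer is no for sinc if-part sets. Theorem 2 shows that five rules approximate the distribution function of any continuous pdf. Theorem 3 shows that six rules approximate any continuous marginal prior uniformly. Figure 2c of Osoba et al. (2012) happens to use a six-rule sinc SAM for one normal–inverse-gamma prior. That very architecture is thus universal after marginalization. Theorem 4 fixes the size of the likelihood as well and uses eight distinct rules at any depth. Section 4 shows that the answer is yes for the conjugate and semi-conjugate shapes of that paper if the centroids are nonnegative.

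The closest earlier result is the universal formula of Boshernitzan (1986). He showed that the functions

$$c+\int_0^{x+a}\frac{bd\,\cos(e^t)}{1+d^2-\cos bt}\,dt \tag{2}$$

are dense in the continuous functions on a compact interval. We borrow his idea of sampling a fast oscillation with a comb of sharp peaks. Other fixed-size approximators include the formulas of Laczkovich and Ruzsa (2000) and the neural networks of Maiorov and Pinkus (1999), Yarotsky (2021), and Fan et al. (2026). Cheng et al. (2026) reach optimal neuron and bit counts with a specially designed activation.

These constructions nest one nonlinearity inside another, as in $\cos(e^t)$, or they design the nonlinearity for the purpose. A sinc SAM can do neither. It is a rational function of its inputs and of sines with linear arguments. Fixed-size formulas of that kind obey polynomial constraints and so are not universal (Yarotsky 2023). A pdf must also be nonnegative while the integrand in (2) changes sign. Our new tool is a four-rule comb whose teeth lie slightly off an arithmetic progression. The small offsets supply the missing nonlinear phase. One integration then removes the polynomial obstruction.

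The results concern representation and not learning. The approximators are sharply peaked and need long parameters. They do not approximate the separate factors in (1) pointwise.

## 2 Sinc additive fuzzy systems

This section builds the comb. All constants in $O(\cdot)$ terms are absolute.

### 2.1 Proper sinc SAMs

An $m$-rule sinc SAM on a compact box has the form (Mitaim and Kosko 2001)

$$F(y)=\frac{\sum_{j=1}^m w_ja_j(y)c_j}{\sum_{j=1}^m w_ja_j(y)},\qquad a_j(y)=\prod_i\operatorname{sinc}\Big(\frac{y_i-m_{ij}}{d_{ij}}\Big), \tag{3}$$

where $\operatorname{sinc}s=(\sin s)/s$ and $d_{ij}>0$. The weight $w_j>0$ absorbs the volume of the $j$th then-part set and $c_j$ is that set's centroid. Call the SAM *proper* if all $c_j\ge0$ and if both the denominator and $F$ are positive on the box. Proper sinc SAMs remain so under positive scaling and under affine changes of each coordinate. So we let each parameter range over $[0,1]$.

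**Lemma 1** *Suppose that $D=w_1+\sum_{j=2}^m w_ja_j$ is positive on a compact box and that all $w_j>0$. Suppose that each $a_j$ has one factor per coordinate and that each factor is a sinc set function, the constant 1, or $\cos(\omega s+\phi)$ with $\omega>0$. Then $\lambda/D$ is a uniform limit of proper $m$-rule sinc SAMs for each $\lambda>0$.*

*Proof* The limits

$$\operatorname{sinc}(s/L)\to1,\qquad 2\pi L\operatorname{sinc}\big(\omega s+\phi+\tfrac\pi2+2\pi L\big)\to\cos(\omega s+\phi) \tag{4}$$

hold uniformly on compact sets as the integer $L$ grows. Make these replacements and absorb the factors $2\pi L$ into the weights. Put $c_1=\lambda/w_1$ and $c_j=0$ for $j>1$. The numerator tends uniformly to $\lambda$ and the denominator tends uniformly to $D$. □

### 2.2 Coding many angles in one integer

The next lemma is a form of the Chinese-remainder coding that goes back to Gödel and that Fan et al. (2026) use for networks. Our moduli must be consecutive odd integers.

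**Lemma 2** *Let $n\ge2$ and $Y\ge2n$. There are consecutive positive odd integers $r_1<\dots<r_n$ with $\log r_n=O(\log n\log Y)$ and with the following property. For any angles $z_1,\dots,z_n$ there is a positive integer $T\le T_*:=nr_n^n$ such that $2\pi T/r_k$ lies within $2\pi/Y$ of $z_k$ modulo $2\pi$ for every $k$.*

*Proof* Let $u\ge Y$. Only $O\big(u\,e^{-\log u/(2\log Y)}\big)$ positive integers up to $u$ lack a prime factor above $Y$ (Tenenbaum 1995, Chap. III.5, Theorem 1). Put $\log u=C\log n\log Y$ for a large constant $C$. Then this count is less than $\lfloor u/(2n)\rfloor$. So some $n$ consecutive odd integers $r_k\le u$ each have a prime factor above $Y$.

Such a prime divides only one of the $r_k$ because $Y\ge 2n$. Put $R_k=\prod_{l\ne k}r_l$. Then $R_k/r_k$ has denominator above $Y$ in lowest terms. So some $t_k\in\{1,\dots,r_k\}$ puts $2\pi t_kR_k/r_k$ within $2\pi/Y$ of $z_k$. The integer $T=\sum_kt_kR_k$ works because $r_k$ divides $R_l$ for $l\ne k$. □

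### 2.3 A four-rule comb

Define for $0<\delta\le1$

$$C_\delta(s)=1+\cos s+\delta^2\operatorname{sinc}(s-\delta)+\delta^2\operatorname{sinc}(s+\delta). \tag{5}$$

The function $1+\cos s$ has a double zero at $\pi r$ for each odd $r$. The two sinc terms move this minimum by about $2\delta^2/(\pi r)$. Their separation keeps its height at $O(\delta^6)$. So a further term of size $\delta^5$ controls the mass of each tooth of the reciprocal. That term has the form

$$b(\theta,\psi)=1+\alpha_1(\theta)\cos\psi_1+\alpha_2(\theta)\cos\psi_2,\qquad |\alpha_1|,|\alpha_2|\le1. \tag{6}$$

**Lemma 3** *Comb Lemma. Suppose that $z_1,\dots,z_n\in\mathbb R^2$ satisfy $b(\theta,z_k)\ge\beta$ for all $\theta$ and $k$, where $0<\beta\le1$. Let $T_1$ and $T_2$ code the two coordinates of the $z_k$ as in Lemma 2. Let $\omega_i$ be an even integer nearest to $\pi^2T_i/\delta^2$. Put*

$$D(\theta,\tau)=C_\delta(s)+\delta^5b(\theta,\omega_1s,\omega_2s),\qquad s=\pi(r_1-1+2n\tau), \tag{7}$$

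*and put $\lambda=\sqrt2\,n\delta^{5/2}$. Suppose that $\gamma=(Y^{-1}+T_*\delta^{1/4})/\beta$ lies below a small absolute constant. Then $D\ge\delta^5\beta/2$ for $0\le\tau\le1$ and*

$$\int_{(k-1)/n}^{k/n}\frac{\lambda\,d\tau}{D(\theta,\tau)}=\frac{1+O(\gamma)}{\sqrt{b(\theta,z_k)}}\qquad\text{for all }\theta\text{ and }k. \tag{8}$$

We can make $\gamma$ as small as we please by choosing $Y$ first and then $\delta$.

*Proof* The $k$th cell corresponds to $|s-s_k|\le\pi$ with $s_k=\pi r_k$. Put $\eta=2\delta^2/s_k$ and $s=s_k+\eta+v$. Then $|v|\le4$ and so $1-\cos v\ge v^2/10$.

Put $\sigma(u)=\operatorname{sinc}(s_k+u)$. Every derivative of $\sigma$ has magnitude at most 1. Also $\sigma(0)=0$, $\sigma'(0)=-1/s_k$, and $\sigma''(0)=2/s_k^2$. The difference $E(v)=C_\delta(s)-(1-\cos v)$ equals

$$E(v)=\cos v-\cos(v+\eta)+\delta^2\big[\sigma(v+\eta-\delta)+\sigma(v+\eta+\delta)\big].$$

Use $\sigma(\eta-\delta)+\sigma(\eta+\delta)=2\sigma(\eta)+\delta^2\sigma''(\eta)+O(\delta^4)$ and the like expansion for $\sigma'$. This gives

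$$E(0)=\frac{\eta^2}{2}-\frac{2\delta^2\eta}{s_k}+\frac{2\delta^4}{s_k^2}+O(\delta^6)=O(\delta^6),\qquad E'(0)=\eta-\frac{2\delta^2}{s_k}+O(\delta^4)=O(\delta^4).$$

Also $E''=O(\delta^2)$ everywhere. So Taylor's theorem and $2\delta^4|v|\le\delta^6+\delta^2v^2$ give

$$C_\delta(s)=1-\cos v+O(\delta^6+\delta^2v^2). \tag{9}$$

Write $b_k=b(\theta,z_k)$ and write $b$ for its counterpart in (7). Suppose first that $|v|\le\delta^{9/4}$. Then $\omega_is_k$ is a multiple of $2\pi$ while

$$\omega_i\eta=2\pi T_i/r_k+O(\delta^2),\qquad \omega_iv=O(T_*\delta^{1/4}).$$

So Lemma 2 gives $b-b_k=O(Y^{-1}+T_*\delta^{1/4})=O(\gamma b_k)$. Suppose instead that $|v|>\delta^{9/4}$. Then $\delta^5|b-b_k|\le4\delta^{1/2}v^2=O(\gamma)(1-\cos v)$. Combine either case with (9) to get

$$D=(1+O(\gamma))\,(1-\cos v+\delta^5b_k). \tag{10}$$

This proves the lower bound on $D$. The variable $v$ runs over a full period and $d\tau=dv/(2\pi n)$. So (8) follows from (10) and the identity $\int_0^{2\pi}(1+c-\cos v)^{-1}dv=2\pi/\sqrt{c(2+c)}$ with $c=\delta^5b_k$. □

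## 3 Fixed-size approximation with hyperpriors

### 3.1 Five rules for a hyperprior

**Theorem 2** *Five-Rule Theorem. Let $\mu$ be a continuous pdf on $[0,1]$ and let $\epsilon>0$. Then some proper five-rule sinc SAM $\Pi$ is a pdf and satisfies*

$$\Big|\int_0^t(\Pi-\mu)\,d\tau\Big|<\epsilon\qquad\text{for all }t\in[0,1]. \tag{11}$$

*Proof* Put $\mu_k=n^{-2}+\int_{(k-1)/n}^{k/n}\mu$. Take $\alpha_1=1$ and $\alpha_2=0$ in (6). Choose $z_k$ so that $b(z_k)=(n^2\mu_k)^{-2}$. This value lies between $\beta=1/(4n^4)$ and 1. Take $Y=n^5$ and $\delta=(n^5T_*)^{-4}$. Then $\gamma=8/n$.

The Comb Lemma shows for large $n$ that $R=\lambda/(n^2D)$ has mass $(1+O(1/n))\mu_k$ on the $k$th cell. So $\int_0^t(R-\mu)=O(1/n)$ at each grid point $t=k/n$. Monotonicity adds at most $(\max\mu)/n$ between grid points. The denominator

$$D=(1+\delta^5)+\cos s+\delta^2\operatorname{sinc}(s-\delta)+\delta^2\operatorname{sinc}(s+\delta)+\delta^5\cos\omega_1s \tag{12}$$

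has five terms. Lemma 1 replaces $R$ with a proper five-rule SAM. Its total mass tends to 1 as $n$ grows. Divide its centroids by that mass. □

Long parameters are the price of few rules. But the total price is nearly the least that any method pays.

**Corollary 2.1** *Bit cost. Let $0<\epsilon\le1/4$ and $\mu\le2$. Then (11) holds for a proper five-rule sinc SAM, not necessarily of exact unit mass, whose parameters are dyadic rationals with $O(\epsilon^{-1}\log^2(1/\epsilon))$ bits in all. Any binary code that achieves (11) for all such $\mu$ needs at least a constant times $1/\epsilon$ bits in the worst case.*

*Proof* The above proof works with $n=O(1/\epsilon)$. Lemma 2 gives $\log T_*=O(n\log^2n)$. Call a quantity moderate if its magnitude is at most $T_*^{O(1)}$. Then $n$, $s$, $\omega_1$, $1/\delta$, and $1/D$ are moderate. The errors in (4) are a moderate quantity divided by $L$. So a moderate $L$ suffices.

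All parameters of the resulting SAM are then moderate. So are the reciprocals of its widths, its weights, its nonzero centroid, and its denominator. The sinc function is Lipschitz. So rounding the parameters to $O(\log T_*)$ binary places keeps the SAM proper and changes it by less than $1/n$.

For the lower bound split $[0,1]$ into $J=\lfloor1/(4\epsilon)\rfloor$ equal cells. Take $\mu=1\pm\sin2\pi J\tau$ with a free sign on each cell. The $2^J$ distribution functions lie at least $2/(\pi J)>2\epsilon$ apart. So they need distinct codewords. □

### 3.2 Six rules for a joint prior

**Theorem 3** *Six-Rule Theorem. Let $p(\theta,\tau)$ be a continuous pdf on $[0,1]^2$ and let $\epsilon>0$. Then some proper six-rule sinc SAM $P$ is a pdf and satisfies*

$$\Big|\int_0^t\big(P(\theta,\tau)-p(\theta,\tau)\big)\,d\tau\Big|<\epsilon\qquad\text{for all }\theta\text{ and }t. \tag{13}$$

*The case $t=1$ uniformly approximates the marginal prior.*

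*Proof* Take $\alpha_1=\cos\pi\theta$ and $\alpha_2=\sin\pi\theta$. Then (7) has six terms of the form in Lemma 1. Let $0\le\rho<1$ and $\zeta\in\mathbb R$. Choose $\psi$ with $\cos\psi_1=-\rho\cos\pi\zeta$ and $\cos\psi_2=-\rho\sin\pi\zeta$. Then $b(\theta,\psi)\ge1-\rho$ and

$$b(\theta,\psi)^{-1/2}=\kappa_\rho(\theta-\zeta),\qquad\text{where }\kappa_\rho(u)=(1-\rho\cos\pi u)^{-1/2}.$$

Call these functions of $\theta$ *profiles*. They include the constant $\kappa_0=1$.

The integral $Z_\rho=\int_{-1}^1\kappa_\rho$ tends to infinity as $\rho\to1$ because $1/|u|$ is not integrable. But $\kappa_\rho$ stays bounded away from the even integers. So $\kappa_\rho/Z_\rho$ is an approximate identity of period 2.

Extend $p$ to an even function of $\theta$ with period 2. Put $A=2\max p$ and $A_\tau=\int_{-1}^1p(\zeta,\tau)\,d\zeta\le A$. Then

$$\frac1{Z_\rho}\Big[\int_{-1}^1\kappa_\rho(\theta-\zeta)\,p(\zeta,\tau)\,d\zeta+(A-A_\tau)\kappa_0\Big]\to p(\theta,\tau) \tag{14}$$

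uniformly as $\rho\to1$. Fix $\rho$ so that the error is below $\epsilon$. The left side is $\Lambda=A/Z_\rho$ times a probability average of profiles.

We realize these averages by fast switching as in the chattering method of control theory (Warga 1972). Split the $\tau$-interval into $J$ equal blocks on which $p(\theta,\cdot)$ varies by less than $\epsilon$ for every $\theta$. Approximate (14) at $\tau=j/J$ by a Riemann sum with rational weights. This gives a list of profiles whose mean times $\Lambda$ lies uniformly within $\epsilon$ of $p(\cdot,j/J)$. Repeat entries so that all $J$ lists have the same length $L\ge2$.

Split each block into $N$ equal runs where $(\max p)/(JN)<\epsilon$. Split each run into $L$ equal cells and assign the block's list to them. This gives $n=JNL$ cells with one profile each. The Comb Lemma gives $R=\Lambda\lambda/(nD)$ whose integral over each cell is $(1+O(\gamma))\Lambda/n$ times that cell's profile.

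The ideal sum over one run differs from the integral of $p$ over that run by less than $2\epsilon/(JN)$. So $|\int_0^t(R-p)\,d\tau|<3\epsilon$ at the end of each run if $\gamma$ is small. Monotonicity in $t$ gives the bound $4\epsilon$ everywhere. Apply Lemma 1 and normalize. This proves the theorem because $\epsilon$ is arbitrary. □

One six-rule prior then serves every likelihood and every sample size.

**Corollary 3.1** *Relative approximation of marginal posteriors. Suppose that $\bar p(\theta)=\int_0^1p\,d\tau$ is positive. Then for each $\epsilon>0$ there is a proper six-rule sinc SAM $P$ such that $F=Pg/Q$ satisfies*

$$\Big|\int_0^t\big(F(\theta,\tau|x)-f(\theta,\tau|x)\big)\,d\tau\Big|\le\epsilon f(\theta|x) \tag{15}$$

*for all $\theta$ and $t$, all likelihoods $g$, and all data $x$ with $0<q(x)<\infty$.*

*Proof* Let $0<\eta<1$. Make the error in (13) less than $\eta\min\bar p$. Then $|Q-q|\le\eta q$. So the left side of (15) is at most

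$$\frac{\eta g\bar p}{Q}+\frac{g\bar p\,|Q-q|}{qQ}\le\frac{2\eta}{1-\eta}\,f(\theta|x).$$

Take $\eta$ small. □

### 3.3 Eight rules for the whole hierarchy

Corollary 3.1 keeps the true likelihood. We now give the likelihood a fixed size too and allow $\ell\ge1$ levels of parameters $y=(y_1,\dots,y_\ell)$. The triply fuzzy case is $y=(\theta,\tau)$.

Let the scalar datum range over a compact interval that we scale to $X=[1/4,3/4]$. A *model* is a continuous function $\varphi(x,y)\ge0$ on $X\times[0,1]^\ell$ with $q(x)=\int\varphi\,dy>0$. Its posterior is $f=\varphi/q$. The product $gh\pi_0$ is an example but $\varphi$ need not factor.

**Theorem 4** *Fixed-Size Bayesian Approximation Theorem. Let $\varphi$ be a model and let $\epsilon>0$.*

*(i) There are a proper three-rule sinc SAM $K$ and a proper five-rule sinc SAM $\Pi$ such that*

$$F(y|x)=\frac{K(x|y_1)K(y_1|y_2)\cdots K(y_{\ell-1}|y_\ell)\,\Pi(y_\ell)}{Q(x)} \tag{16}$$

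*with normalizer $Q$ satisfies*

$$\Big|\int_B\big(F(y|x)-f(y|x)\big)\,dy\Big|<\epsilon\qquad\text{for all }x\in X\text{ and all boxes }B\subseteq[0,1]^\ell. \tag{17}$$

*Here $\Pi$ is a pdf and $|\int_0^1K(u|v)\,du-1|<\epsilon$ for all $v$.*

*(ii) If $\ell=2$ then (17) also holds for $F=PG/Q$ with a proper six-rule sinc SAM $P$ and a proper three-rule sinc SAM $G$.*

The Appendix gives the proof. Part (i) gives a triply fuzzy system with $G=H=K$. It has eight distinct rules and eleven rules with repetition. The hyperprior stores the whole model in the base-$N$ digits of $y_\ell$. Each copy of $K$ strips off one digit.

## 4 Limits on the rules and on the if-part sets

### 4.1 The integration is necessary

No fixed number $m$ of sinc rules gives the uniform approximation of the joint pdf in Theorem 1. This follows from the polynomial-constraint argument of Yarotsky (2023). Fix $x$ and $\tau$ and sample $F$ at $\theta=k/n$ for $0\le k\le n$. Each value $\operatorname{sinc}((k/n-m_j)/d_j)$ either equals 1 or is a fixed rational function of $m_j$, $d_j$, $e^{im_j/d_j}$, and $e^{i/(nd_j)}$. The effective weights, the centroids, and one constant factor add $2m+1$ parameters.

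So the sample vector lies in a finite union of images of rational maps on $\mathbb C^{6m+1}$. It thus lies in the zero set of a fixed nonzero polynomial if $n>6m$. That set is closed and nowhere dense. But a continuous posterior can take any positive values at the sample points.

### 4.2 Three likelihood rules are necessary

The count of three likelihood rules in Theorem 4 is optimal even if the prior is arbitrary.

**Theorem 5** *There are a smooth positive model $\varphi(x,\theta)$ and an $\epsilon_0>0$ with the following property. Let $G\ge0$ be a two-rule sinc SAM with nonvanishing denominator. Let $\nu$ be any prior probability measure with $Q(x)=\int G\,d\nu>0$ on $X$. Then the fuzzy posterior probability of $B=[1/2,1]$ errs by at least $\epsilon_0$ for some $x$.*

*Proof* Let $u_n(x)=\int_BG_n\,d\nu_n/Q_n(x)$ come from such pairs. Suppose that $u_n$ tends uniformly to a positive nonconstant function $u$. We show that $u$ is locally Lipschitz outside a finite set.

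Drop the index $n$ from the $x$-factors $a_j(x)=\operatorname{sinc}((x-m_j)/d_j)$ of the two rules. Then $G$ does not depend on $\theta$ at a zero of $a_j$. So $u_n=\nu_n(B)$ at all such zeros. Every closed interval of length $2\pi d_j$ contains one. Thus $1/d_1$ and $1/d_2$ stay bounded because $u$ is not constant. The functions $a_1$ and $a_2$ are also linearly independent for large $n$ since otherwise $u_n$ is constant.

Change both signs if necessary so that the denominator of $G$ is positive and the numerator is nonnegative. The functions in $\operatorname{span}(a_1,a_2)$ that are nonnegative on $X$ form a closed pointed planar cone with nonempty interior. Let $e_1$ and $e_2$ generate it and put $\xi=e_2/e_1$. Then

$$G(x|\theta)=\frac{A_1(\theta)+A_2(\theta)\xi(x)}{A_3(\theta)+A_4(\theta)\xi(x)}\qquad\text{with all }A_i\ge0$$

wherever $e_1e_2>0$. So $G(x|\theta)\le e^{\Delta}G(x'|\theta)$ at any two such points, where $\Delta=|\log\xi(x)-\log\xi(x')|$. Hence

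$$|\log u_n(x)-\log u_n(x')|\le2\,|\log\xi(x)-\log\xi(x')|. \tag{18}$$

The functions $E_i=(x-m_1)(x-m_2)e_i$ solve $(\partial^2+d_1^{-2})^2(\partial^2+d_2^{-2})^2E=0$. This equation has bounded coefficients. Scale each $e_i$ so that the initial vector $(E_i,E_i',\dots,E_i^{(7)})$ at $x=1/2$ has unit length. Then along a subsequence each $E_i$ tends uniformly on $X$ to a nonzero analytic function $E_i^*$. So $\xi$ tends to the positive analytic function $E_2^*/E_1^*$ off the finite zero set of $E_1^*E_2^*$. The limit of (18) proves the Lipschitz claim.

Now take $\varphi=1+w(x)(2\theta-1)$ with $|w|<1$. The posterior probability of $B$ is $1/2+w/4$. This is not a uniform limit of functions $u_n$ if $w$ is continuous and nowhere differentiable. The set of such limits is closed. So the same holds for a polynomial close enough to $w$. □

### 4.3 Conjugate and semi-conjugate sets cannot replace sinc sets

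Call a family of nonnegative set functions *tame* if it is definable together with its parameters in the real field with exponentiation. The Gaussian, beta, gamma, Laplace, triangle, Cauchy, and hyperbolic-tangent families are tame. So are products of a bounded number of their members.

This field is o-minimal (Wilkie 1996). We use three standard consequences (van den Dries 1998). Derivatives of definable functions are definable. Definable families of sets have cell decompositions of bounded size. And boundedly many points split the domain of each member of a definable family of one-variable functions into intervals on which it is $C^1$, has constant sign, and is constant or strictly monotone.

Yarotsky (2021) found a related obstruction for networks. That argument does not cover an integral over a hyperparameter.

**Theorem 6** *Fix a tame family and an integer $m$. There are a smooth positive pdf $f_0$ on $[0,1]$ and an $\epsilon_0>0$ with the following property. Let $F(\theta,\tau)$ be an $m$-rule SAM with factorable if-part sets from the family, nonnegative centroids, and an almost everywhere positive denominator. Then $|\int_I\int_0^1F\,d\tau\,d\theta-\int_If_0\,d\theta|\ge\epsilon_0$ for some interval $I$.*

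The posterior $GH\Pi/Q$ is a SAM with product rules for each fixed $x$ (Osoba et al. 2012, Theorem 3). So Theorems 3 and 4 above fail for tame shapes and nonnegative centroids with any fixed rule counts.

*Proof* Write the weighted if-part sets as $u_j=w_j\alpha_j(\theta)\beta_j(\tau)$. Let $S_i$ be the set where $u_i>0$ and $i$ is the first index that maximizes $u_i$. Put $\tilde F=\sum_jc_ju_j/u_i$ on $S_i$ and put $\tilde F=0$ off these sets. Then $F\le\tilde F\le mF$ almost everywhere. Put $U(\theta)=\int_0^1\tilde F\,d\tau$. The word "bounded" below refers to bounds that depend only on $m$ and the family.

Decompose the sets $S_i$ into cells. Then $U$ is a sum of boundedly many terms $AJ$ on each of boundedly many intervals. Here

$$A=\frac{c_jw_j\alpha_j}{w_i\alpha_i},\qquad J(\theta)=\int_{\chi_1(\theta)}^{\chi_2(\theta)}\frac{\beta_j(\tau)}{\beta_i(\tau)}\,d\tau,$$

and the cell boundaries $\chi_1$ and $\chi_2$ are definable. Subdivide and discard terms with $A\equiv0$ so that $A>0$. Then $J$ is finite because $AJ\le c_j$.

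Subdivide again so that each $\chi$ is $C^1$ and either is constant or avoids the discontinuities and domain endpoints of $\beta_j/\beta_i$. Then $J'$ is the sum of the terms $\pm(\beta_j/\beta_i)(\chi)\chi'$ over the nonconstant boundaries $\chi$. So $J'$ is definable even though $J$ may not be.

We now use a Rolle argument in the manner of Khovanskii (1991). Let $A_l$ and $J_l'$ come from definable families. We claim that $A_0+\sum_{l=1}^LA_lJ_l$ has constant sign between boundedly many break points. The case $L=0$ is o-minimality. For $L>0$ subdivide so that all $A_l$ are $C^1$ and so that $A_L$ vanishes identically or nowhere. The first case removes $J_L$. In the second case divide by $A_L$ and differentiate. The result has the same form without $J_L$. So by induction the quotient is constant or strictly monotone on each of boundedly many intervals. This proves the claim.

Thus there is a bound $R$ on the number of sign changes of $U-c$ for all $F$ and all real $c$. Split $[0,1]$ into $2R+2$ equal intervals. Let $f_0$ give them the alternating masses $\epsilon_0$ and $(2m+2)\epsilon_0$, where $\epsilon_0=1/((R+1)(2m+3))$. Suppose that $F$ errs by less than $\epsilon_0$ on each interval. Then $\int U<2m\epsilon_0$ on the light intervals and $\int U>(2m+1)\epsilon_0$ on the heavy ones. So some $U-c$ changes sign more than $R$ times. This is a contradiction. □

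## 5 Conclusion

Integration changes what a fixed fuzzy rule base can do. No fixed number of sinc rules uniformly approximates all joint posterior pdfs. Yet six rules uniformly approximate every continuous marginal prior and eight distinct rules approximate all posterior box probabilities at any depth. The three likelihood rules are optimal. The conjugate and semi-conjugate shapes with nonnegative centroids admit no such bound. It remains open whether fewer than five hyperprior rules or six joint-prior rules suffice. It also remains open whether any learning law can find such rule bases from samples.

## Appendix: Proof of Theorem 4

We must construct the SAMs in parts (i) and (ii) so that (17) holds. The proof packs several coordinates into the digits of one. Bailey and Telgarsky (2018) used a similar space-filling idea for generative networks.

*Proof* (i) Choose $N$ so that $2\ell(\max f)/N<\epsilon/2$. Let $B_j=\prod_i[j_i/N,(j_i+1)/N]$ for $j\in\{0,\dots,N-1\}^\ell$. Every box lies between two unions of these cells whose difference has volume at most $2\ell/N$. So it suffices to achieve

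$$\sum_j\Big|\int_{B_j}\big(F(y|x)-f(y|x)\big)\,dy\Big|<\frac\epsilon2\qquad\text{for all }x\in X. \tag{19}$$

Extend $\varphi$ to a continuous nonnegative function for $0\le x\le1$ that vanishes at $x=0$ and $x=1$. Scale it to total mass 1. This does not change $f$ on $X$. Put $\varphi_j(x)=\int_{B_j}\varphi\,dy$. Let $\Phi_j(x)$ be the integral over $B_j$ of the numerator in (16). Then $Q=\sum_j\Phi_j$ and $q=\sum_j\varphi_j$. The function $q$ has a positive minimum on $X$. So (19) holds if every $\Phi_j$ is uniformly close enough to $\varphi_j$.

Define $\mu$ on $[0,1]$ by

$$\mu\Big(\frac{j_\ell N^{\ell-1}+\dots+j_2N+j_1+x}{N^\ell}\Big)=N^\ell\varphi_j(x),\qquad0\le x\le1. \tag{20}$$

Then $\mu$ is a continuous pdf that vanishes at all multiples of $N^{-\ell}$. Define the digit operators $S_iu(x)=N^{-1}u((i+x)/N)$. Equation (20) says that $S_{j_1}\cdots S_{j_\ell}\mu=\varphi_j$.

The Poisson kernel $k_\rho$ of period 1 is positive and has unit integral for $0<\rho<1$. It satisfies

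$$k_\rho(u-Nv)=\frac{1-\rho^2}{1+\rho^2-2\rho\cos2\pi u\cos2\pi Nv-2\rho\sin2\pi u\sin2\pi Nv}. \tag{21}$$

Phase shifts absorb the minus signs. So (21) has the three-term form in Lemma 1. A change of variable gives

$$S_{i,\rho}u(x):=\int_{i/N}^{(i+1)/N}k_\rho(x-Nv)\,u(v)\,dv=(k_\rho*S_iu)(x), \tag{22}$$

where $*$ is convolution on the circle. These operators do not increase the supremum norm.

Each function $S_{j_i}\cdots S_{j_\ell}\mu$ vanishes at 0 and 1 and so is continuous on the circle. Thus its convolution with $k_\rho$ tends to it uniformly as $\rho\to1$. Induction from $i=\ell$ down to $i=1$ gives

$$S_{j_1,\rho}\cdots S_{j_\ell,\rho}\,\mu\to\varphi_j\qquad\text{uniformly as }\rho\to1. \tag{23}$$

The left side is $\Phi_j$ for the choices $K(u|v)=k_\rho(u-Nv)$ and $\Pi=\mu$. Fix $\rho$ so that the errors in (23) are small.

Theorem 2 gives five-rule pdfs $\Pi$ that tend weakly to $\mu$. The functions $v\mapsto k_\rho(x-Nv)$ form a compact family in $C[0,1]$. The cell boundaries have $\mu$-measure zero. So $S_{i,\rho}\Pi\to S_{i,\rho}\mu$ uniformly. We can therefore replace $\mu$ with such a $\Pi$ at an arbitrarily small cost in each $\Phi_j$.

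Last use Lemma 1 to replace (21) with a uniformly close proper three-rule SAM $K$. This changes each $\Phi_j$ arbitrarily little because $\Pi$ has unit mass. It also keeps $\int_0^1K(u|v)\,du$ within $\epsilon$ of 1. This proves (19).

(ii) Keep $N$, $\varphi$, and $\varphi_j$ as above. Define the continuous pdf $p$ on the unit square by

$$p\Big(\frac{i+x}{N},\tau\Big)=N\int_{i/N}^{(i+1)/N}\varphi(x,\theta,\tau)\,d\theta,\qquad0\le x\le1.$$

Then $\iint_{B_j}k_\rho(x-N\theta)\,p(\theta,\tau)\,d\tau\,d\theta=(k_\rho*\varphi_j)(x)$. This tends uniformly to $\varphi_j$ as $\rho\to1$. Fix $\rho$ near 1. Theorem 3 gives six-rule pdfs $P$ whose distribution functions tend to that of $p$. So they tend weakly to $p$. The same compactness argument lets us replace $p$ with $P$. Lemma 1 then replaces (21) with a three-rule SAM $G$. This again gives (19). □
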